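\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}

\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem 2.1}
\newtheorem*{thmB}{Theorem 2.2}
\newtheorem*{thmC}{Theorem 2.3}

\begin{document}
\title{Accuracy of Langevin Splittings at All Times, Without Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the law of a splitting integrator for inertial Langevin equations on $\R^{2n}$ with the law of the exact solution at every time. Nothing is assumed about the rate at which either one equilibrates. The friction is fixed and the potential has bounded second derivatives. The initial law has a regular density with respect to the Gibbs measure, bounded by $e^K$ and with Fisher information $O(K)$.

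If the Hamiltonian substep is solved exactly, the total variation error at step-size $h$ is at most $Ch\sqrt K$, for all times and in all dimensions. If the substep is a St\"ormer-Verlet step with a Metropolis test, and third derivatives are bounded too, the error is at most $Ch\,(n+K+\log(1/h))\sqrt K$ for all times. The constants depend only on the friction and the derivative bounds, and not on the number or height of energy barriers. Without the Metropolis test no such estimate holds: for every small step-size there are one-dimensional potentials in the same class for which the error is arbitrarily close to its maximal value.
\end{abstract}

\section{Introduction}

\paragraph{Overview}

This paper studies how well a splitting integrator follows the evolution of inertial Langevin dynamics over arbitrarily long times. Its starting point is the Geometric Langevin Algorithm (GLA) of Bou-Rabee and Owhadi \cite{BO}, which alternates a variational integrator with an exact Ornstein-Uhlenbeck flow. Their analysis treats two regimes. On a fixed interval $[0,T]$ the method is first-order accurate, with a constant that grows with $T$. At $T=\infty$ the error in the invariant measure is governed by the energy error of the integrator, with a constant proportional to the relaxation time.

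The events that molecular simulations are meant to resolve fall between these regimes. At inverse temperature $\beta$, crossing a barrier of height $\Delta$ takes a time of order $e^{\beta\Delta}$. An error bound containing a power of this time is informative only for exponentially small steps.

Later estimates share this feature. Expansions of the invariant measure and time-uniform error bounds \cite{AVZ,LMS,Ko,DE,CCNW,YZ} rely on a resolvent bound, a contraction rate, or decay of derivatives of the semigroup. Girsanov estimates \cite{Zh} need no such input, but grow like a power of $T$. A Metropolis test removes the equilibrium error \cite{Ho,LRS}, and Bou-Rabee and Vanden-Eijnden \cite{BV} showed that it is compatible with pathwise accuracy on finite intervals. However, each rejection reverses the momentum, and exponentially many rejections occur during the wait for a single barrier crossing. Exact simulation of the diffusion \cite{CCRZ} is another approach, but it replaces the integrator by a different algorithm.

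We show that the Metropolis-adjusted St\"ormer-Verlet splitting is first-order accurate in total variation, up to a logarithm, at all times. This standard method uses one force evaluation per step. The result needs fixed friction, bounded second and third derivatives of the potential, and a regular initial law. No spectral gap or mixing time enters, and nothing is assumed about the critical points of the potential. For the splitting with exact Hamiltonian flow, a bounded Hessian suffices and the constant is also independent of the dimension. We know of no earlier estimates of this kind for these schemes. We also prove that the statement is false for the unadjusted St\"ormer-Verlet splitting.

The proof follows the Hellinger affinity of the numerical and exact laws. The affinity lost in one step is bounded by $h^3$ times a product of two factors, one for each law. The square of each factor is controlled by the rate at which that law dissipates entropy. The losses can therefore be summed over all steps, because the total dissipation cannot exceed the initial relative entropy, however slowly it takes place.

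\paragraph{Sources of the Method}

The closest precedent we know is the stability theory of Chen, Qian, Hu and Zheng \cite{CQHZ} for symmetric elliptic semigroups under a change of the diffusion matrix. Entropy estimates between solutions of different Fokker-Planck equations appear in \cite{BRS}.

Lemma~\ref{budget} uses Villani's twisted Fisher information \cite{Vi}, which Monmarch\'e \cite{Mo} adapted to the exact splitting. Here it is used without a logarithmic Sobolev inequality. Lemma~\ref{coarse} combines a discrete form of coupling by change of measure \cite{GW} with the overlap argument familiar from conductance bounds \cite{Lo}. The time change in \S\ref{secExact} is related to the step rescaling of \cite{SCC}. The counterexample is a Brownian ratchet \cite{Re} driven by discretization error.

\paragraph{Organization of the Paper}

The results are stated in \S\ref{Main}, and \S\ref{Prelim} collects the hypotheses and notation. In \S\ref{Analysis} we prove accuracy of the exact splitting (Theorem~\ref{thmExact}) and of the adjusted splitting (Theorem~\ref{thmAdj}). Two examples are worked out in \S\ref{Validation}, the second of which proves the negative result (Theorem~\ref{thmFail}). The Appendix contains elementary short-time estimates.

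\paragraph{Limitations}

We take unit masses and a flat configuration space. Singular potentials are excluded, and the constants are not claimed to be uniform as the friction tends to $0$ or $\infty$. The estimates concern laws at a given time and two-time correlations, and not individual trajectories. The initial law cannot be a point mass. We do not claim that the powers of $h$, $n$ and $K$ are optimal.

Theorem~\ref{thmExact} is about the exact Hamiltonian flow. We have not extended it to the energy- and volume-preserving integrators constructed recently in \cite{EV}. Theorem~\ref{thmFail} is a worst-case statement, in which the potential depends on the step-size.

\section{Main Results} \label{Main}

\paragraph{Inertial Langevin}

Write $x=(q,p)\in\R^{2n}$ and $H(x)=\frac12|p|^2+U(q)$. Given a friction $\gamma>0$ and an inverse temperature $\beta>0$, let $Y=(Q,P)$ solve
\begin{equation}\label{SDE}
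dQ=P\,dt,\qquad dP=-\nabla U(Q)\,dt-\gamma P\,dt+\sqrt{2\gamma\beta^{-1}}\,dB ,
\end{equation}
where $B$ is a standard Brownian motion. The Gibbs measure is $\mu(dx)=\mathcal Z^{-1}e^{-\beta H(x)}dx$. For probability measures $\nu=\rho\mu$ and $\nu'=\rho'\mu$ we use the distances
\[
|\nu-\nu'|_{TV}=\int|\rho-\rho'|\,d\mu,\qquad
d_H(\nu,\nu')=\big\|\sqrt\rho-\sqrt{\rho'}\big\|_{L^2(\mu)} .
\]
They satisfy $d_H^2\le|\nu-\nu'|_{TV}\le2d_H$. The largest possible value of the first is $2$.

\paragraph{Three Splittings}

Let $\vartheta_s$ be the exact Hamiltonian flow and $R(q,p)=(q,-p)$. The Ornstein-Uhlenbeck step is
\[
\psi_s(q,p)=\Big(q,\ e^{-\gamma s}p+\sqrt{\beta^{-1}(1-e^{-2\gamma s})}\;\xi\Big),
\]
with a fresh standard Gaussian $\xi$ at each use. The St\"ormer-Verlet map $\theta(q,p)=(q',p')$ with step $h$ is
\[
q'=q+hp-\tfrac{h^2}2\nabla U(q),\qquad p'=p-\tfrac h2\big(\nabla U(q)+\nabla U(q')\big).
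\]
It preserves volume, and $R\circ\theta$ is an involution. Its Metropolized version is the random map
\[
\hat\theta(x)=\begin{cases}\theta(x)&\text{with probability }\alpha(x)=\min\{1,e^{-\beta(H(\theta x)-H(x))}\},\\ R(x)&\text{otherwise.}\end{cases}
\]
We consider the chains
\begin{align}
Z_{k+1}&=\psi_{h/2}\circ\vartheta_h\circ\psi_{h/2}(Z_k)&&\text{(exact splitting)},\label{ES}\\
X_{k+1}&=\psi_{h/2}\circ\hat\theta\circ\psi_{h/2}(X_k)&&\text{(adjusted GLA)},\label{AG}\\
\tilde X_{k+1}&=\psi_{h/2}\circ\theta\circ\psi_{h/2}(\tilde X_k)&&\text{(unadjusted GLA)}.\label{UG}
\end{align}
The second is also known as generalized Hamiltonian Monte Carlo \cite{Ho,LRS}. The three chains and $Y$ always start from the same law $\rho_0\mu$.

\begin{Remark}
The ordering in \cite{BO} is a full step $\psi_h$ followed by the Hamiltonian step. Consecutive half steps $\psi_{h/2}$ merge into one full step. So if the initial momentum is Maxwellian and independent of the position, the two orderings give position sequences with the same law.
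\end{Remark}

\paragraph{Properties of the Splittings}

The hypotheses are stated in full in \S\ref{Prelim}. In brief, {\bf U1} says that $\mu$ exists, {\bf U2} that $\|\nabla^2U\|\le L$, and {\bf U3} that $\|\nabla^3U\|\le L\sqrt\beta$. Assumption~\ref{init} bounds the size and the gradient of $\rho_0$ in terms of a number $K\ge1$. It implies
\[
\mathcal E:=\int\rho_0\log\rho_0\,d\mu+\beta^{-1}\int|\nabla\sqrt{\rho_0}|^2d\mu\le2K .
\]

\begin{theorem}[Exact Splitting]\label{thmExact}
Assume {\bf U1}, {\bf U2} and Assumption~\ref{init}. There are $h_c,C>0$, depending only on $\gamma$ and $L$, such that for $h<h_c$,
\[
\sup_{k\ge0}\ d_H\big(\Law Z_k,\Law Y(kh)\big)\le C\,h\sqrt{\mathcal E}.
\]
\end{theorem}

The main result of the paper carries this over to a computable scheme.

\begin{theorem}[Adjusted GLA]\label{thmAdj}
Assume {\bf U1}--{\bf U3} and Assumption~\ref{init}. There are $h_c,C>0$, depending only on $\gamma$ and $L$, such that for $h<h_c$,
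\[
\sup_{k\ge0}\ d_H\big(\Law X_k,\Law Y(kh)\big)\le C\,h\,\Big(n+K+\log\frac1h\Big)\sqrt K .
\]
\end{theorem}

The Metropolis test cannot be dropped.

\begin{theorem}[Unadjusted GLA]\label{thmFail}
There is an absolute constant $K_0$ with the following property. Let $n=\beta=1$ and $0<\gamma h\le1/2$. Then
\[
\sup_{U,\ \rho_0,\ k}\ \big|\Law\tilde X_k-\Law Y(kh)\big|_{TV}=2,
\]
where $U$ ranges over potentials satisfying {\bf U1}--{\bf U3} with $L=1$, and $\rho_0$ over densities satisfying Assumption~\ref{init} with $K=K_0$.
\end{theorem}

\paragraph{Implications}

For a fixed potential at low temperature, Theorem~\ref{thmAdj} gives the following.

\begin{corollary}[Kinetics]\label{cor}
Let $U$ be smooth, with $e^{-U}$ integrable and $\|\nabla^2U\|,\|\nabla^3U\|\le L$, where $L\ge1$. Let $\beta\ge1$ and $h<h_c$.
\begin{enumerate}
\item[(a)] Let $f\in C^1$ satisfy $|f|\le1$ and $|\nabla f|\le\sqrt\beta$, and let $u$ be measurable with $|u|\le1$. For the processes started from $\mu$, and with $C=C(\gamma,L)$,
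\[
\sup_{k\ge0}\big|\E f(X_0)u(X_k)-\E f(Y(0))u(Y(kh))\big|\le Ch\Big(n+\log\frac1h\Big).
\]
\item[(b)] Let the initial law be Gaussian with mean $x_0$ and covariance $(2L\beta)^{-1}I$. Then, with $C'=C'(\gamma,L,U,x_0)$,
\[
\sup_{k\ge0}\big|\Law X_k-\Law Y(kh)\big|_{TV}\le C'h\sqrt\beta\,\Big(\beta+\log\frac1h\Big).
\]
\end{enumerate}
\end{corollary}

The bound in (a) does not depend on the temperature, so it controls slow rates in relative terms. Suppose the exact correlation stays within $\delta$ of $ce^{-\lambda t}$, and call the bound in (a) $\varepsilon$. If $\delta+\varepsilon$ is small compared with $c$, the numerical correlation first falls to $c/e$ at time $\lambda^{-1}(1+O((\delta+\varepsilon)/c))+O(h)$. This holds however small $\lambda$ is.

By (b), the populations of all wells are reproduced on every Arrhenius time scale as $\beta\to\infty$, provided $h=o(\beta^{-3/2})$. The exponent is the same in every dimension, and degenerate critical points are allowed.

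Finally, in the setting of Theorem~\ref{thmAdj}, the distances of $\Law X_k$ and $\Law Y(kh)$ from $\mu$ differ by at most the stated error. Up to that error, every upper or lower bound on the equilibration of \eqref{SDE} from $\rho_0\mu$ also holds for adjusted GLA.

\section{Preliminaries}\label{Prelim}

Norms of matrices and tensors are operator norms, and $L\ge1$.

\begin{Assumption}[Potential Energy]
The potential $U$ is smooth on $\R^n$, and:
\begin{description}
\item[U1)] $e^{-\beta U}$ is integrable;
\item[U2)] $\|\nabla^2U(q)\|\le L$ for all $q$;
\item[U3)] $\|\nabla^3U(q)\|\le L\sqrt\beta$ for all $q$.
\end{description}
\end{Assumption}

\begin{Assumption}[Initial Law]\label{init}
The function $\rho_0$ is a probability density with respect to $\mu$, $\sqrt{\rho_0}$ is $C^1$, and for some $K\ge1$,
\[
\rho_0\le e^K,\qquad \beta^{-1}|\nabla\sqrt{\rho_0}|^2\le e^K,\qquad \beta^{-1}\int|\nabla\sqrt{\rho_0}|^2d\mu\le K .
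\]
\end{Assumption}

\paragraph{Normalizations}

The substitution $x\mapsto\sqrt\beta\,x$, $U\mapsto\beta U(\cdot/\sqrt\beta)$ turns \eqref{SDE}--\eqref{UG} and both assumptions into the case $\beta=1$, with the same $\gamma,h,L,K$. \emph{From now on $\beta=1$.} The letters $c,C$ and the symbol $O(\cdot)$ involve only $\gamma$ and $L$. The step $h$ is always smaller than a constant $h_c<1$ of this kind.

Replacing $\rho_0$ by $(1-\epsilon)\rho_0+\epsilon$ does not increase $|\nabla\sqrt{\rho_0}|$, $\mathcal E$ or $K$. It moves the initial law by at most $\sqrt{2\epsilon}$ in $d_H$. Markov kernels contract $d_H$, so the same is true at all later times. We may therefore work with densities that are bounded below.

\paragraph{Notation}

Inner products and unmarked norms are those of $L^2(\mu)$. Put
\begin{gather*}
g=|\nabla H|,\qquad a=e^{-\gamma h},\qquad \sigma=\sqrt{1-a^2},\\
\Ent(\rho)=\int\rho\log\rho\,d\mu,\qquad I(\rho)=\|\nabla\sqrt\rho\|^2,\qquad I_p(\rho)=\|\nabla_p\sqrt\rho\|^2 .
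\end{gather*}
The function $g$ is $L$-Lipschitz, and $g^2=|p|^2+|\nabla U(q)|^2$. We use the Markov operators
\[
O_sf=\E f\circ\psi_s,\quad T_sf=f\circ\vartheta_s,\quad Rf=f\circ R,\quad Mf=\alpha\,f\circ\theta+(1-\alpha)\,f\circ R .
\]
They all preserve $\mu$, and $O_s$ is self-adjoint. The operator $MR$ is the Metropolis kernel of the volume-preserving involution $R\circ\theta$, so it is self-adjoint too. Hence
\begin{equation}\label{skew}
M^*=RMR,\qquad T_s^*=T_{-s}=RT_sR .
\end{equation}

Densities evolve by the adjoint operators. Let $A=p\cdot\nabla_q-\nabla U\cdot\nabla_p$ and $S=\gamma(\Delta_p-p\cdot\nabla_p)$. The density of $Y(t)$ is $P_t^*\rho_0$, where $P_t^*$ is the Markov semigroup generated by $S-A$; see \cite[\S2.1]{LMS}. Integration by parts gives
\begin{equation}\label{ibp}
\langle f,Su\rangle=-\gamma\langle\nabla_pf,\nabla_pu\rangle,\qquad
\langle f,Au\rangle=\langle\nabla_pf,\nabla_qu\rangle-\langle\nabla_qf,\nabla_pu\rangle .
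\end{equation}
Along both $O_t$ and $P_t^*$ one has $\frac d{dt}\Ent=-4\gamma I_p$. The use of these identities below is justified in \S\ref{secCut}.

\section{Analysis of the Splittings}\label{Analysis}

\subsection{Total Dissipation}

Let $N$ be a product of operators $O_s$, $T_s$, $P_s^*$ of total duration at most $4$. Then $N\rho=\E\,\rho\circ\Phi$ for a random map $\Phi$, and $\|D\Phi\|\le C$ by {\bf U2}. Differentiating,
\begin{equation}\label{gradformula}
\nabla\sqrt{N\rho}=(N\rho)^{-1/2}\;\E\Big[\sqrt{\rho\circ\Phi}\ D\Phi^T(\nabla\sqrt\rho)\circ\Phi\Big].
\end{equation}
By the Cauchy-Schwarz inequality, every nonnegative quadratic form $\mathcal Q$ satisfies
\begin{equation}\label{jensen}
\mathcal Q\big(\nabla\sqrt{N\rho}\big)\le\E\,\mathcal Q\big(D\Phi^T(\nabla\sqrt\rho)\circ\Phi\big).
\end{equation}
In particular,
\begin{equation}\label{growth}
|\nabla\sqrt{N\rho}|^2\le C\,N\big(|\nabla\sqrt\rho|^2\big),\qquad I(N\rho)\le C\,I(\rho).
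\end{equation}

The first lemma says that the Fisher information is summable in time. It gives no rate of decay, and none will be needed.

\begin{lemma}\label{budget}
Assume {\bf U1}, {\bf U2} and Assumption~\ref{init}, with $\rho_0$ bounded below. Let $N=P_h^*$ or $N=O_{h/2}T_{-h}O_{h/2}$, and put $\rho_k=N^k\rho_0$. Then
\[
h\sum_{k\ge0}I(\rho_k)\le C\,\mathcal E .
\]
\end{lemma}

\begin{proof}
In both cases the linearized equations give
\[
D\Phi=\mathrm{Id}+h\begin{bmatrix}0&-\mathrm{Id}\\ \Theta&-\gamma\,\mathrm{Id}\end{bmatrix}+O(h^2),
\]
where $\Theta$ is a time average of Hessians of $U$, so that $\|\Theta\|\le L$. Take $\mathcal Q(v)=|v|^2+v_q\cdot v_p$, which lies between $\frac12|v|^2$ and $\frac32|v|^2$. Then
\begin{align*}
\mathcal Q(D\Phi^Tv)&=\mathcal Q(v)-h|v_q|^2+O\big(h|v||v_p|+h^2|v|^2\big)\\
&\le\mathcal Q(v)-\tfrac h4|v|^2+Ch|v_p|^2 .
\end{align*}
Let $J(\rho)=\int\mathcal Q(\nabla\sqrt\rho)\,d\mu$. Integrating \eqref{jensen} against the invariant measure $\mu$ yields
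\begin{equation}\label{twist}
J(\rho_{k+1})\le J(\rho_k)-\tfrac h4I(\rho_k)+Ch\,I_p(\rho_k).
\end{equation}

Next we claim that
\begin{equation}\label{drop}
\Ent(\rho_k)-\Ent(\rho_{k+1})\ge2\gamma h\,I_p(\rho_{k+1})-Ch^3I(\rho_k).
\end{equation}
For the splitting, no substep increases $\Ent$, and $I_p$ is nonincreasing along $O_s$ by \eqref{jensen}. So the last half step alone dissipates at least $2\gamma hI_p(\rho_{k+1})$. For $P_h^*$, apply \eqref{jensen} to $P_{h-s}^*$ with the form $|v_p|^2$, and then \eqref{growth}. This gives
\[
I_p(\rho_{k+1})\le2I_p(P_s^*\rho_k)+Ch^2I(\rho_k),\qquad0\le s\le h .
\]
Integration in $s$ proves \eqref{drop}.

Summing \eqref{drop} gives $h\sum_{k\le l}I_p(\rho_k)\le C\mathcal E+Ch^3\sum_{k\le l}I(\rho_k)$. Summing \eqref{twist} then gives
\[
\tfrac h4\sum_{k\le l}I(\rho_k)\le C\mathcal E+Ch^3\sum_{k\le l}I(\rho_k).
\]
For small $h$ the last term is absorbed on the left. Let $l\to\infty$.
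\end{proof}

\subsection{Accuracy of the Exact Splitting}\label{secExact}

\begin{thmA}[Exact Splitting]
Assume {\bf U1}, {\bf U2} and Assumption~\ref{init}. For $h<h_c$ and all $k\ge0$,
\[
d_H\big(\Law Z_k,\Law Y(kh)\big)\le Ch\sqrt{\mathcal E}.
\]
\end{thmA}

\begin{proof}
By letting $\epsilon\to0$ in \S\ref{Prelim}, we may assume that $\rho_0$ is bounded below. Let $\rho_k$ be the density of $Z_k$ and $\bar\rho_k$ that of $Y(kh)$. Since $d_H^2=2-2\langle\sqrt{\rho_k},\sqrt{\bar\rho_k}\rangle$, we need a lower bound on this inner product, the affinity.

Fix $k$. For $0\le s\le h$ put $F_s=\sqrt{P_s^*\bar\rho_k}$, and define
\[
\begin{array}{lll}
G_s=\sqrt{O_s\rho_k},& r=s,&\text{if }s<h/2,\\[2pt]
G_s=\sqrt{O_{s-h/2}T_{-h}O_{h/2}\rho_k},& r=s-h,&\text{if }s\ge h/2 .
\end{array}
\]
We interpolate the affinity by
\[
\mathcal A(s)=\langle G_s,T_\tau F_s\rangle,\qquad \tau=r+\tfrac12\gamma r^2 .
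\]
The values $\mathcal A(0)$ and $\mathcal A(h)$ are the affinities at steps $k$ and $k+1$. At $s=h/2$ the function $G_s$ jumps by $T_{-h}$ and $\tau$ jumps by exactly $-h$. Hence $\mathcal A$ is continuous.

Drop the index $s$ and put $\hat G=T_{-\tau}G$. Define $\mathcal Df=T_{-\tau}\nabla_pT_\tau f$. By Lemma~\ref{single}(b),
\begin{equation}\label{Dexp}
\mathcal Df=\nabla_pf+\tau\nabla_qf+O(h^2)|\nabla f| .
\end{equation}
On each open half step,
\[
\partial_sG=SG+\gamma\frac{|\nabla_pG|^2}G,\qquad
\partial_sF=SF-AF+\gamma\frac{|\nabla_pF|^2}F .
\]
Using \eqref{ibp} and the invariance of $\mu$ under $\vartheta_\tau$, we obtain
\begin{align*}
\mathcal A'=(\tau'-1)\langle\hat G,AF\rangle+\gamma\int\Big[&\frac F{\hat G}|\mathcal D\hat G|^2+\frac{\hat G}F|\nabla_pF|^2\\
&-\mathcal D\hat G\cdot\mathcal DF-\nabla_p\hat G\cdot\nabla_pF\Big]d\mu .
\end{align*}
The first two terms in the bracket add up to at least $2\,\mathcal D\hat G\cdot\nabla_pF$. So the bracket is at least
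\begin{align*}
&(\mathcal D\hat G-\nabla_p\hat G)\cdot\nabla_pF-\mathcal D\hat G\cdot(\mathcal DF-\nabla_pF)\\
&\qquad=\tau\big(\nabla_q\hat G\cdot\nabla_pF-\nabla_p\hat G\cdot\nabla_qF\big)+O(h^2)|\nabla\hat G||\nabla F| ,
\end{align*}
where \eqref{Dexp} was used. By \eqref{ibp}, the first term on the right integrates to $-\tau\langle\hat G,AF\rangle$. Therefore
\[
\mathcal A'\ge(\tau'-1-\gamma\tau)\langle\hat G,AF\rangle-Ch^2\|\nabla\hat G\|\,\|\nabla F\| .
\]
The quadratic term in $\tau$ was chosen so that $\tau'-1-\gamma\tau=-\gamma^2r^2/2=O(h^2)$. Also $|\langle\hat G,AF\rangle|\le\|\nabla\hat G\|\|\nabla F\|$ by \eqref{ibp}. With \eqref{growth} this gives
\[
\mathcal A(h)-\mathcal A(0)\ge-Ch^3\sqrt{I(\rho_k)\,I(\bar\rho_k)} .
\]
The initial affinity is $1$. By the Cauchy-Schwarz inequality and Lemma~\ref{budget}, the losses over all steps add up to at most $Ch^2\mathcal E$.
\end{proof}

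\subsection{Accuracy of Adjusted GLA}

We now compare \eqref{AG} with \eqref{ES}, assuming {\bf U1}--{\bf U3} and Assumption~\ref{init} throughout. There are two new difficulties. Where $g$ is large, almost every step may be rejected. Also, the rejections prevent us from applying the proof of Lemma~\ref{budget} to the adjusted chain.

The first difficulty is handled by the next lemma. It shows that the exact splitting, acting on $L^2(\mu)$, gains a Gaussian weight in $g$.

\begin{lemma}\label{steep}
Let $N=T_{-h}O_h$. There are $t_0\in(0,1]$ and $c_0>0$, depending only on $\gamma$ and $L$, such that for $m=\lfloor t_0/h\rfloor$ and all bounded $f\ge0$,
\[
\int e^{c_0g^2}(N^mf)^2\,d\mu\le e^{Cn}\int f^2\,d\mu .
\]
\end{lemma}

\begin{proof}
We take $h\le t_0/3$, so that $m\ge3$ and $t_0/2\le mh\le t_0$. A Gaussian integral gives
\begin{equation}\label{OUexp}
O_he^{H/2}=(1-\sigma^2/2)^{-n/2}\exp\big(\tfrac12H-\tfrac14\tanh(\gamma h)|p|^2\big).
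\end{equation}
The operator $N$ is the transition operator of the chain $y_i=\psi_h(\vartheta_{-h}y_{i-1})$. Start this chain at $x=(q,p)$. Let $p_i$ be the momentum of $\vartheta_{-h}y_{i-1}$, and put $\Sigma=h\sum_{i=1}^m|p_i|^2$. The flow conserves $H$, so iterating \eqref{OUexp} gives
\[
\E e^{H(y_m)/2+\kappa\Sigma}\le e^{H(x)/2+Cn}\qquad\text{for }0<\kappa\le\gamma/8 .
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
\E e^{H(y_m)/4}\le e^{H(x)/4+Cn}\big(\E e^{-\kappa\Sigma}\big)^{1/2}.
\end{equation}

We bound $\Sigma$ from below. Let $\Xi$ be the noise maximum of Lemma~\ref{path}. By that lemma and Lemma~\ref{single}(a), the chain and its intermediate Hamiltonian arcs stay within $C(\Xi+t_0g(x))$ of $x$. Adding the contributions of force, friction and noise gives
\[
|p_i-p-ih\nabla U(q)|\le Ct_0\big(|p|+t_0|\nabla U(q)|\big)+C\,\Xi ,
\]
with $C$ independent of $t_0$. On the other hand, for any vector $v$,
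\[
\frac1m\sum_{i=1}^m\Big|p+\frac imv\Big|^2=\Big|p+\frac{m+1}{2m}v\Big|^2+\frac{m^2-1}{12m^2}|v|^2\ge c(|p|+|v|)^2
\]
with an absolute constant $c$. Apply this with $v=mh\nabla U(q)$, and fix $t_0$ so small that the error term with the factor $Ct_0$ is absorbed. We get $\Sigma\ge c\,g(x)^2-C\,\Xi^2$. For small $\kappa$, \eqref{CS} and Lemma~\ref{path} now give
\[
N^me^{H/4}\le\exp\big(\tfrac14H-c_0g^2+Cn\big).
\]
By \eqref{OUexp} and Jensen's inequality we also have $(N^*)^me^{H/4}\le e^{H/4+Cn}$. Finally, $(N^mf)^2\le N^m(f^2e^{-H/4})\cdot N^me^{H/4}$, and so
\begin{align*}
\int e^{c_0g^2}(N^mf)^2d\mu&\le e^{Cn}\int e^{H/4}N^m(f^2e^{-H/4})\,d\mu\\
&=e^{Cn}\int f^2e^{-H/4}(N^*)^me^{H/4}\,d\mu\le e^{Cn}\int f^2d\mu .\qedhere
\end{align*}
\end{proof}

We keep $t_0$, $m$, $c_0$ and $N$ for the rest of this subsection. Put
\[
W=n+K+\log\frac1h,\qquad\eta=\frac{c_1}W,\qquad\|f\|_j^2=\int f^2e^{j\eta g^2}d\mu\quad(|j|\le5).
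\]
The constant $c_1\le\min\{1/20,c_0/10\}$ is chosen small enough for Step 3 of Lemma~\ref{coarse}. The norms increase with $j$, and $|\langle f,u\rangle|\le\|f\|_{-j}\|u\|_j$. They are finite on bounded functions, by Lemma~\ref{steep} with $f=1$.

Since $d_H\le\sqrt2$, Theorem~\ref{thmAdj} is trivial when $hW$ is bounded below. We may therefore assume that
\begin{equation}\label{small}
hW\le c_2,\qquad h^2\le\rho_0\le e^K ,
\end{equation}
with $c_2$ small compared with $c_1$. The lower bound on $\rho_0$ comes from taking $\epsilon=h^2$ in \S\ref{Prelim}, at a cost of $O(h)$ in $d_H$. All later densities satisfy the same two bounds.

Let $\pi_k$ be the density of $X_k$ and $\rho_k$ that of $Z_k$. Define
\[
G_k=\sqrt{O_{h/2}\pi_k},\qquad F_k=\sqrt{T_{-h}O_{h/2}\rho_k}\,.
\]
Then $G_{k+1}^2=O_hM^*G_k^2$ and $F_{k+1}^2=NF_k^2$.

\begin{lemma}\label{weighted}
$\displaystyle h\sum_{k\ge0}\|\nabla F_k\|_4^2\le CK$.
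\end{lemma}

\begin{proof}
By \eqref{growth}, and by \eqref{gradformula} together with $e^K/h^2\le e^{2W}$, we have the two bounds
\[
|\nabla F_{k+m}|^2\le C\,N^m\big(|\nabla F_k|^2\big),\qquad
|\nabla F_{k+m}|^2\le Ce^{2W}\big(N^m|\nabla F_k|\big)^2 .
\]
Use the first on $\{g^2\le C_3W\}$, where the weight $e^{4\eta g^2}$ is at most $e^{4c_1C_3}$. Use the second on the complement, where the weight is at most $e^{c_0g^2-c_0C_3W/2}$. Lemma~\ref{steep} gives
\[
\|\nabla F_{k+m}\|_4^2\le C\big(e^{4c_1C_3}+e^{2W+Cn-c_0C_3W/2}\big)\|\nabla F_k\|^2\le C\|\nabla F_k\|^2
\]
for a large enough constant $C_3$. Moreover $h\sum_k\|\nabla F_k\|^2\le CK$, by \eqref{growth} and Lemma~\ref{budget}.

For $k<m$, \eqref{growth} and Assumption~\ref{init} give $|\nabla F_k|^2\le Ce^K$ and $\|\nabla F_k\|^2\le CK$. The same division of the integral, with $f=1$ in Lemma~\ref{steep}, gives $\|\nabla F_k\|_4^2\le CK$. Since $mh\le1$, these terms contribute at most $CK$.
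\end{proof}

The next lemma replaces the missing gradient bound for the adjusted chain. It uses only the entropy drops
\[
D_k=\Ent(G_k^2)-\Ent(G_{k+m}^2)\ge0 .
\]
These telescope, so that
\begin{equation}\label{Dsum}
h\sum_{k\ge0}D_k\le hm\Ent(\rho_0)\le K .
\end{equation}

\begin{lemma}\label{coarse}
For each $k$ there is a smooth function $\bar G_k$, bounded and with bounded gradient, such that
\[
\|G_k-\bar G_k\|_{-1}^2+\|\nabla\bar G_k\|_{-1}^2\le C\,W\,D_k .
\]
\end{lemma}

\begin{proof}
Write $G=G_k$ and $G^+=G_{k+m}$. Let $\hat x_{i+1}=\psi_h(\hat\theta\hat x_i)$, and put
\[
d(x)=\E\big[\,|G(x)-G^+(\hat x_m)|^2\ \big|\ \hat x_0=x\big].
\]

\emph{Step 1: $\int d\,d\mu\le D_k$.} Let $\mathbb P$ be the law of $(\hat x_0,\hat x_m)$ when $\hat x_0\sim\mu$. Then $G^2(\hat x_0)\mathbb P$ and $(G^+)^2(\hat x_m)\mathbb P$ are probability measures, and $\int d\,d\mu$ is their squared Hellinger distance. This is at most the relative entropy of the first with respect to the second. Under the first measure $\hat x_m$ has density $(G^+)^2$, so that relative entropy equals $D_k$.

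\emph{Step 2: for all $x,x'$,}
\begin{equation}\label{twopoint}
|G(x)-G(x')|^2\le C\exp\big(Ch\,g(x)^2+C|x-x'|^2\big)\big(d(x)+d(x')\big).
\end{equation}
Let $x_0=x$ and $x_i=\psi_h(\theta x_{i-1})$ be the path without rejections, driven by standard Gaussians $\xi_1,\dots,\xi_m$. Given this noise, all $m$ proposals are accepted with probability $\Gamma=\prod_{i<m}\alpha(x_i)$. Hence
\begin{equation}\label{dlower}
\E\big[\Gamma\,|G(x)-G^+(x_m)|^2\big]\le d(x).
\end{equation}
By Lemma~\ref{single}(c,d), $\alpha\ge e^{-Ch^2g^2}$. Lemma~\ref{path} and $hn\le1$ then give
\begin{equation}\label{accept}
\E\,\Gamma^{-2}\le\E\exp\big(Ch(g(x)^2+\Xi^2)\big)\le Ce^{Chg(x)^2}.
\end{equation}
Define $x_i'$ and $\Gamma'$ in the same way, starting from $x'$.

Write $x_i=(q_i,p_i)$, and let $q_{m+1}$ be the position of $\theta x_m$. Since $q_{i+1}=q_i+hp_i-\frac12h^2\nabla U(q_i)$, the state $x_i$ is a function of $(q_i,q_{i+1})$. For $i\ge1$ the positions satisfy
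\begin{equation}\label{recursion}
q_{i+1}-q_i=a(q_i-q_{i-1})-\tfrac12(1+a)h^2\nabla U(q_i)+h\sigma\xi_i .
\end{equation}
Write $q_0'-q_0=z_0$ and $q_1'-q_1=z_0+hv$, so that $|z_0|+|v|\le C|x-x'|$. Fix a smooth function $\chi$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,\infty)$. Put $z_i=(z_0+ihv)\chi(i/m)$.

The sequence $q_i'-z_i$ begins with $q_0,q_1$ and ends with $q_m',q_{m+1}'$. It satisfies \eqref{recursion} with noise $\xi_i+b_i$, where
\[
h\sigma b_i=a(z_i-z_{i-1})-(z_{i+1}-z_i)+\tfrac12(1+a)h^2\big(\nabla U(q_i'-z_i)-\nabla U(q_i')\big).
\]
The right side is $O(h^2|x-x'|)$, because $1-a\le\gamma h$ and $mh\ge t_0/2$. Since $\sigma^2\ge ch$, we get the deterministic bound $\sum_{i\le m}|b_i|^2\le C|x-x'|^2$. Also, $b_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

Let $\Lambda=\exp(-\sum b_i\cdot\xi_i-\frac12\sum|b_i|^2)$. After reweighting by $\Lambda$, the vectors $\xi_i+b_i$ are independent standard Gaussians. So for bounded $f$,
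\[
\E f(x_m)=\E[\Lambda f(x_m')],\qquad\text{and}\qquad\E\Lambda^4\le e^{C|x-x'|^2}.
\]
The triangle inequality, H\"older's inequality and \eqref{dlower} give
\begin{align*}
|G(x)-G(x')|&\le\E|G(x)-G^+(x_m)|+\E\big[\Lambda|G(x')-G^+(x_m')|\big]\\
&\le d(x)^{1/2}(\E\Gamma^{-1})^{1/2}+d(x')^{1/2}(\E\Lambda^4)^{1/4}(\E\Gamma'^{-2})^{1/4}.
\end{align*}
Now \eqref{twopoint} follows from \eqref{accept} and $g(x')\le g(x)+L|x-x'|$. Its constant does not depend on $c_1$.

\emph{Step 3: smoothing.} Let $\zeta$ be a centered Gaussian vector in $\R^{2n}$ with covariance $t\,\mathrm{Id}$, where $t=\eta/4$. Put
\[
\bar G(x)=\E G(x+\zeta),\qquad\omega(x)^2=\E|G(x+\zeta)-G(x)|^2 .
\]
Then $|G-\bar G|\le\omega$. Also $\nabla\bar G(x)=t^{-1}\E[\zeta\,(G(x+\zeta)-G(x))]$. Testing this against unit vectors gives $|\nabla\bar G|\le t^{-1/2}\omega$. It remains to show that $\|\omega\|_{-1}^2\le CD_k$.

By \eqref{small} we may assume $Ch\le\eta/2$ in \eqref{twopoint}. Thus
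\[
\|\omega\|_{-1}^2\le C\,\E\int e^{-\eta g(x)^2/2+C|\zeta|^2}\big(d(x)+d(x+\zeta)\big)\,\mu(dx).
\]
Since $tn\le c_1/4$, the exponential moments of $|\zeta|^2$ used here and below are bounded when $c_1$ is small. So the term with $d(x)$ is at most $C\int d\,d\mu$.

In the other term substitute $y=x+\zeta$, and use
\[
g(x)^2\ge\tfrac12g(y)^2-C|\zeta|^2,\qquad H(x)\ge H(y)-\nabla H(y)\cdot\zeta-C|\zeta|^2 .
\]
That term is then at most
\[
C\int d(y)\,e^{-\eta g(y)^2/4}\ \E e^{\nabla H(y)\cdot\zeta+C|\zeta|^2}\,\mu(dy).
\]
By the Cauchy-Schwarz inequality the expectation is at most $Ce^{tg(y)^2}=Ce^{\eta g(y)^2/4}$. Step 1 completes the proof.
\end{proof}

The Metropolized step differs from the exact flow by the bilinear form
\[
\mathcal B(f,u)=\langle f,(M-T_h)u\rangle .
\]
An ordinary consistency estimate bounds $\mathcal B$ in terms of $f$ and $\nabla u$. The symmetry \eqref{skew} allows $f$ to be replaced by its gradient as well. This is the step that fails for the unadjusted scheme.

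\begin{lemma}\label{bilinear}
For bounded $C^1$ functions $f,u$ with bounded gradients,
\begin{align}
\|(M-T_h)u\|_j&\le Ch^3W^{3/2}\|\nabla u\|_{j+2}\qquad(|j|\le3),\label{onesided}\\
|\mathcal B(f,u)|&\le Ch^3W^{3/2}\|\nabla f\|_{-1}\|\nabla u\|_4 .\label{twosided}
\end{align}
\end{lemma}

\begin{proof}
We use two properties of the weighted norms, for $|j|\le9/2$. First, $g^l\le CW^{l/2}e^{\eta g^2/4}$ for $l=1,2,3$. Hence
\begin{equation}\label{powers}
\|g^lf\|_j\le CW^{l/2}\|f\|_{j+1/2}.
\end{equation}
Second, let $\Psi$ be $\vartheta_s$ with $0\le s\le h$, or a convex combination of $\vartheta_h$ and $\theta$. By Lemma~\ref{single}, $D\Psi=\mathrm{Id}+O(h)$. So $\Psi$ is injective, and $\det D\Psi\ge(1-Ch)^{2n}\ge c$. The same lemma gives
\[
|g^2\circ\Psi-g^2|\le Ch\,g^2\circ\Psi,\qquad|H\circ\Psi-H|\le Ch^2g^2\circ\Psi .
\]
By \eqref{small}, $Ch|j|\eta+Ch^2\le\eta/2$. A change of variables therefore yields
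\begin{equation}\label{compose}
\|f\circ\Psi\|_j\le C\|f\|_{j+1/2}.
\end{equation}

Write $\Delta_\theta u=u\circ\theta-u$ and $\Delta_\vartheta u=u\circ\vartheta_h-u$. Integrate $\nabla u$ along the segment from $\vartheta_hx$ to $\theta x$, and along the Hamiltonian trajectory. Lemma~\ref{single}, \eqref{powers} and \eqref{compose} give, for $|j|\le4$,
\begin{equation}\label{diffs}
\|\Delta_\theta u-\Delta_\vartheta u\|_j\le Ch^3W\|\nabla u\|_{j+1},\qquad
\|\Delta_\vartheta u\|_j\le ChW^{1/2}\|\nabla u\|_{j+1}.
\end{equation}
In particular, both $\|\Delta_\theta u\|_j$ and $\|\Delta_\vartheta u\|_j$ are at most $C\|\nabla u\|_{j+1}$. Since $1-\alpha\le|H\circ\theta-H|\le Ch^3(g^2+g^3)$, we also have
\begin{equation}\label{reject}
\|(1-\alpha)f\|_j\le Ch^3W^{3/2}\|f\|_{j+1/2}.
\end{equation}
For fixed $q$, the measure $e^{j\eta g^2}\mu$ is a centered Gaussian in $p$, with variance at most $2$ in each direction. The Gaussian Poincar\'e inequality gives
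\begin{equation}\label{flip}
\|Ru-u\|_j\le C\|\nabla u\|_j .
\end{equation}
Estimate \eqref{onesided} follows from \eqref{diffs}--\eqref{flip} and the identity
\[
(M-T_h)u=\alpha(\Delta_\theta u-\Delta_\vartheta u)+(1-\alpha)(Ru-u-\Delta_\vartheta u).
\]

For \eqref{twosided}, split $f=f_e+f_o$ and $u=u_e+u_o$ into parts that are even and odd in $p$. This does not increase the weighted norms of the gradients. By \eqref{skew},
\[
\mathcal B(f,u)=\langle f_o,(M-T_h)u\rangle-\langle(M-T_h)f_e,u_o\rangle+\mathcal B(f_e,u_e).
\]
The first two terms are bounded in absolute value by
\[
\|f_o\|_{-1}\|(M-T_h)u\|_1\qquad\text{and}\qquad\|(M-T_h)f_e\|_{-3}\|u_o\|_3 .
\]
By \eqref{flip} and \eqref{onesided}, both satisfy the bound in \eqref{twosided}.

On even functions, $M$ and $T_h$ agree with the reversible kernels $MR$ and $T_hR$. So the last term is a difference of Dirichlet forms:
\begin{align*}
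2\mathcal B(f_e,u_e)&=\int\Delta_\vartheta f_e\,\Delta_\vartheta u_e\,d\mu-\int\alpha\,\Delta_\theta f_e\,\Delta_\theta u_e\,d\mu\\
&=\langle\Delta_\vartheta f_e,(1-\alpha)\Delta_\vartheta u_e\rangle
-\langle\Delta_\theta f_e-\Delta_\vartheta f_e,\alpha\Delta_\theta u_e\rangle\\
&\qquad-\langle\Delta_\vartheta f_e,\alpha(\Delta_\theta u_e-\Delta_\vartheta u_e)\rangle .
\end{align*}
In each inner product, measure the first factor in $\|\cdot\|_{-2}$ and the second in $\|\cdot\|_2$. Then \eqref{diffs} and \eqref{reject} give \eqref{twosided}.
\end{proof}

We can now prove the main result.

\begin{thmB}[Adjusted GLA]
Assume {\bf U1}--{\bf U3} and Assumption~\ref{init}. For $h<h_c$ and all $k\ge0$,
\[
d_H\big(\Law X_k,\Law Y(kh)\big)\le ChW\sqrt K .
\]
\end{thmB}

\begin{proof}
Applying $O_{h/2}$ to two densities does not decrease their affinity. Also $\sqrt{M^*G_k^2}\ge M^*G_k$, by Jensen's inequality. Since $T_hF_k=\sqrt{O_{h/2}\rho_k}$, it follows that
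\begin{align*}
\langle\sqrt{\pi_{k+1}},\sqrt{\rho_{k+1}}\rangle
&\ge\Big\langle\sqrt{M^*G_k^2},F_k\Big\rangle\ge\langle G_k,MF_k\rangle\\
&=\langle G_k,T_hF_k\rangle+\mathcal B(G_k,F_k)
\ge\langle\sqrt{\pi_k},\sqrt{\rho_k}\rangle+\mathcal B(G_k,F_k).
\end{align*}
Apply \eqref{onesided} to $\mathcal B(G_k-\bar G_k,F_k)$ and \eqref{twosided} to $\mathcal B(\bar G_k,F_k)$. With Lemma~\ref{coarse} this gives
\[
|\mathcal B(G_k,F_k)|\le Ch^3W^2\sqrt{D_k}\,\|\nabla F_k\|_4 .
\]
The initial affinity is $1$. By \eqref{Dsum} and Lemma~\ref{weighted}, for every $k$,
\begin{align*}
d_H(\Law X_k,\Law Z_k)^2&\le Ch^2W^2\Big(h\sum_{i\ge0}D_i\Big)^{1/2}\Big(h\sum_{i\ge0}\|\nabla F_i\|_4^2\Big)^{1/2}\\
&\le Ch^2W^2K .
\end{align*}
The result follows from Theorem~\ref{thmExact} and the triangle inequality, after adding the $O(h)$ cost of \eqref{small}.
\end{proof}

\subsection{Accuracy of Kinetics}

\begin{proof}[Proof of Corollary~\ref{cor}]
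Conditions {\bf U1}--{\bf U3} hold for every $\beta\ge1$, since $U$ is bounded below (\S\ref{secCut}). We work in the rescaled variables of \S\ref{Prelim}.

(a) The density $\rho_0=1+(f-\mu(f))/4$ takes values in $[\frac12,\frac32]$ and satisfies Assumption~\ref{init} with $K=1$. Both processes preserve $\mu$. So the difference of the two correlations is four times the difference of the expectations of $u$ for the processes started from $\rho_0\mu$. Apply Theorem~\ref{thmAdj}.

(b) Let $\bar x=\sqrt\beta\,x_0$ be the rescaled mean. Then
\[
\log\rho_0(x)=H(x)+\log\mathcal Z+n\log(L/\pi)-L|x-\bar x|^2 .
\]
In these variables $H(\bar x)$, $g(\bar x)^2$ and $\log\mathcal Z$ are at most $C'\beta$. Taylor's formula gives
\[
\log\rho_0\le C'\beta-\tfrac L4|x-\bar x|^2,\qquad|\nabla\log\rho_0|\le g(\bar x)+3L|x-\bar x| .
\]
Hence Assumption~\ref{init} holds with $K=C'\beta$, and Theorem~\ref{thmAdj} applies.
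\end{proof}

\section{Validation}\label{Validation}

This section examines two systems by explicit calculation. The first illustrates why the relaxation time can drop out of an error bound. The second shows that this fails for the unadjusted scheme.

\paragraph{Soft Linear Oscillator}

Let $n=1$ and $U(q)=\omega^2q^2/2$. As $\omega\to0$, the mean of \eqref{SDE} relaxes at the slow rate $\lambda\sim\omega^2/\gamma$. The mean of \eqref{ES} evolves by a matrix with determinant $a$ and trace $(1+a)\cos\omega h$. Writing its larger eigenvalue as $e^{-h\lambda_h}$, one finds
\[
\lim_{\omega\to0}\frac{\lambda_h}\lambda=\frac{\gamma h}2\coth\frac{\gamma h}2=1+\frac{\gamma^2h^2}{12}+O(h^4).
\]
The error in the slow rate is proportional to the rate itself. Its effect therefore stays small over the time $1/\lambda$. The relative error here is of second order, which suggests that the order in Theorem~\ref{thmExact} may improve for smoother data.

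\paragraph{Periodic Potential}

In an asymmetric periodic potential, the unadjusted scheme can acquire a spurious mean velocity. In a long enough container, any nonzero velocity separates the numerical law from the exact one.

\begin{thmC}[Unadjusted GLA]
Let $n=\beta=1$ and $0<\gamma h\le1/2$. Consider all potentials satisfying {\bf U1}--{\bf U3} with $L=1$, all initial laws satisfying Assumption~\ref{init} with an absolute constant $K_0$, and all $k$. The supremum of $|\Law\tilde X_k-\Law Y(kh)|_{TV}$ over these choices equals $2$.
\end{thmC}

\begin{proof}
In this proof $h$ is fixed, and implied constants may depend on it.

\emph{Step 1: a periodic potential with nonzero drift.} Let $s$ be large. Put $\varepsilon=s^{-2}$, $\lambda=h\sigma/s$ and $w(y)=2\cos y+2\cos2y$. Define a periodic potential $U_0$ by $U_0(0)=0$ and
\[
U_0'(q)=-\frac{2\lambda\varepsilon}{(1+a)h^2}\,w(q/\lambda).
\]
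As $s\to\infty$, the functions $U_0,U_0'',U_0'''$ tend to zero uniformly. We take $s$ so large that all three are bounded by $1/2$.

The positions of \eqref{UG} obey \eqref{recursion}. In the variables $y_k=q_k/\lambda$ and $v_k=y_k-y_{k-1}$, the recursion reads
\[
v_{k+1}=av_k+\varepsilon w(y_k)+s\xi_k,\qquad y_{k+1}=y_k+v_{k+1}.
\]
On $(\R/2\pi\mathbb Z)\times\R$ this chain has a continuous positive two-step density, and $v^2$ satisfies a geometric drift condition. It is therefore positive Harris recurrent, and time averages of $v$ converge almost surely to the stationary mean \cite{MT}. That mean is $\varepsilon\,\E w(y)/(1-a)$, where $\E$ now refers to the stationary law. We show that it is positive.

For $j\in\mathbb Z$ and $\omega\in\R$ let $\phi(j,\omega)=\E e^{i(jy+\omega v)}$. Let $b_l(t)$ be the Fourier coefficients of $e^{itw(y)}$. Those of $w$ are $\hat w_{\pm1}=\hat w_{\pm2}=1$, all others being zero. Expanding the exponential gives
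\[
\sum_l|b_l(t)-\delta_{l0}-it\hat w_l|=O(t^2)\qquad(|t|\le1).
\]
With $u=j+\omega$, stationarity gives
\begin{equation}\label{char}
\phi(j,\omega)=e^{-s^2u^2/2}\sum_lb_l(u\varepsilon)\,\phi(j+l,au),\qquad|\phi(j,\omega)|\le e^{-s^2u^2/2}.
\end{equation}
Put $\kappa=1-a$ and $r=e^{-s^2a^2/2}$. In each of the following three cases, the inequality in \eqref{char} bounds all but one of the values of $\phi$ in the sum by $r$:
\begin{align*}
\phi(1,0)&=e^{-s^2/2}\big[b_{-2}(\varepsilon)\,\phi(-1,a)+O(r)\big],\\
\phi(-1,a)&=e^{-s^2\kappa^2/2}\,b_1(-\kappa\varepsilon)\,\phi(0,-a\kappa)+O(r),\\
\phi(0,\omega)&=e^{-s^2\omega^2/2}\,b_0(\omega\varepsilon)\,\phi(0,a\omega)+O(|\omega|r)\qquad(|\omega|\le\kappa).
\end{align*}
Iterate the last relation, using $|b_0|\le1$ and $\phi(0,\omega)\to1$ as $\omega\to0$. The result is
\[
\phi(0,\omega)=\big(1+O(\varepsilon^2)\big)\exp\Big(-\frac{s^2\omega^2}{2(1-a^2)}\Big)+O(r).
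\]
We have $b_{-2}(\varepsilon)b_1(-\kappa\varepsilon)=\kappa\varepsilon^2+O(\varepsilon^3)$ and $\kappa^2+a^2\kappa^2/(1-a^2)=\kappa/(1+a)$. Therefore
\[
\phi(1,0)=e^{-s^2/2}\Big[\big(\kappa\varepsilon^2+O(\varepsilon^3)\big)\exp\Big(-\frac{s^2\kappa}{2(1+a)}\Big)+O(r)\Big].
\]
Since $a\ge e^{-1/2}$, we have $\kappa/(1+a)<\frac14<a^2$. So the term $O(r)$ is negligible as $s\to\infty$. Also $|\phi(2,0)|\le e^{-2s^2}$. Hence
\[
\E w(y)=2\,\mathrm{Re}\,\phi(1,0)+2\,\mathrm{Re}\,\phi(2,0)=2\kappa\varepsilon^2e^{-s^2/(1+a)}(1+o(1))>0
\]
for large $s$.

Fix such an $s$. In the potential $U_0$, the numerical positions satisfy $(q_k-q_0)/k\to\bar v$ almost surely, for some $\bar v>0$. The diffusion \eqref{SDE} reduced modulo the period is ergodic with respect to its Gibbs measure $\mu_{\rm per}$ \cite[\S2.1.1]{LMS}. Its mean momentum is zero, so $(Q(t)-Q(0))/t\to0$ almost surely.

\emph{Step 2: distant walls.} Fix a smooth function $V\ge0$ that vanishes on $(-\infty,0]$, satisfies $|V''|,|V'''|\le1/2$, and has $\int_0^\infty e^{-V}<\infty$. Fix a nonzero smooth function $\chi\ge0$ supported in $[-\frac1{10},\frac1{10}]$. For $\ell\ge1$ put
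\[
U(q)=U_0(q)+V(|q|-\ell),\qquad\rho_0=\frac{\chi(q/\ell)^2}{\int\chi(q/\ell)^2\,d\mu}.
\]
Then {\bf U1}--{\bf U3} hold with $L=1$. Since $|U_0|\le1/2$, the denominator is bounded below by an absolute constant. So Assumption~\ref{init} holds with an absolute $K_0$.

Let $k=\lfloor\ell/(2\bar v)\rfloor$ and let $\ell\to\infty$. Reduced modulo the period, the initial law has a density with respect to $\mu_{\rm per}$ that is bounded uniformly in $\ell$. For the two processes run in the potential $U_0$, the limits in Step 1 therefore imply that, in probability,
\[
\frac1\ell\max_{i\le k}|q_i-q_0-i\bar v|\to0,\qquad\frac1\ell\sup_{t\le kh}|Q(t)-Q(0)|\to0 .
\]
With probability tending to one, neither process leaves $[-\ell,\ell]$, where $U=U_0$. Moreover $q_k>\ell/4$ and $Q(kh)<\ell/4$, again with probability tending to one. The total variation distance tends to $2$.
\end{proof}

\section{Conclusion}

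Bou-Rabee and Owhadi identified the energy error of the Hamiltonian substep as the source of the equilibrium error of GLA. The results above show that it also decides whether the dynamics can be trusted at all times, uniformly over energy landscapes.

The proof of Theorem~\ref{thmAdj} uses four facts:
\begin{enumerate}
\item the numerical and exact dynamics preserve the same measure, so each has only a finite amount of relative entropy to dissipate;
\item this dissipation controls local variations of the density in position as well as in momentum;
\item detailed balance with momentum reversal makes the one-step error bilinear in those variations;
\item friction makes regions of large force negligible in the resulting norms.
\end{enumerate}
None of these involves the time needed to pass from one well to another. For fixed friction, bounded second and third derivatives of the potential, and regular initial data, the outcome is the following.
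\begin{quote}
{\em With a Metropolis test, the St\"ormer-Verlet splitting follows the law of the Langevin process at all times, and the step-size it needs does not depend on the relaxation time. Without the test, no step-size achieves this for all such potentials.}
\end{quote}

\section{Appendix}

\subsection{Single-Step Estimates}

\begin{lemma}\label{single}
Assume {\bf U2}, and let $|s|\le1$.
\begin{enumerate}
\item[(a)] $|\vartheta_sx-x|\le C|s|g(x)$ and $|\theta x-x|\le Chg(x)$.
\item[(b)] $D\theta=\mathrm{Id}+O(h)$, and
$D\vartheta_s=\mathrm{Id}+s\left[\begin{smallmatrix}0&\mathrm{Id}\\-\Theta&0\end{smallmatrix}\right]+O(s^2)$, where $\Theta$ is the average of $\nabla^2U$ along the trajectory.
\item[(c)] $|\theta x-\vartheta_hx|\le Ch^2g(x)$. Under {\bf U3}, also $|\theta x-\vartheta_hx|\le Ch^3(g(x)+g(x)^2)$.
\item[(d)] If $y$ lies on the segment from $\vartheta_hx$ to $\theta x$, then $|H(y)-H(x)|\le Cg(x)|\theta x-\vartheta_hx|$.
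\end{enumerate}
\end{lemma}

\begin{proof}
The Hamiltonian vector field has length $g$ and is $L$-Lipschitz. Parts (a) and (b) follow from Gronwall's lemma, the linearized equation and the formula for $\theta$.

For (c), write $\vartheta_sx=(q(s),p(s))$, $\theta x=(q',p')$ and $f(s)=\nabla U(q(s))$. Then $|f'|\le Cg(x)$ on $[0,h]$, so
\[
|q'-q(h)|=\Big|\int_0^h(h-s)(f(s)-f(0))\,ds\Big|\le Ch^3g(x).
\]
Hence, up to $O(h^4g(x))$, the difference $p'-p(h)$ is the error of the trapezoidal rule for $\int_0^hf$. This error is at most $Ch^2\sup|f'|$, and also at most $Ch^3\sup|f''|$. Under {\bf U3},
\[
|f''|=|\nabla^3U[p(s),p(s)]-\nabla^2U\,\nabla U|\le C(g(x)^2+g(x)).
\]

For (d), note that $H(\vartheta_hx)=H(x)$, and that $g\le Cg(x)$ on the segment by (a).
\end{proof}

\subsection{Short Paths}

\begin{lemma}\label{path}
Assume {\bf U2} and $mh\le1$. Let $x_i=\psi_h(\Psi x_{i-1})$ be driven by standard Gaussians $\xi_i$, where $\Psi$ is $\theta$ or $\vartheta_{-h}$. Put $\Xi=\max_{i\le m}\sigma|\xi_1+\dots+\xi_i|$. Then
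\[
|x_i-x_0|\le C\big(\Xi+ih\,g(x_0)\big)\quad(i\le m),\qquad
\E e^{b\,\Xi^2}\le4e^{Cbn}\quad(0\le b\le c).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{single}(a), $x_i-x_{i-1}=(0,\sigma\xi_i)+O(hg(x_{i-1}))$. Since $g$ is Lipschitz, the first bound follows from the discrete Gronwall inequality.

The sequence $\exp(\frac b2\sigma^2|\xi_1+\dots+\xi_i|^2)$ is a submartingale. Doob's $L^2$ inequality gives $\E e^{b\Xi^2}\le4(1-2bm\sigma^2)^{-n/2}$, and $m\sigma^2\le2\gamma$.
\end{proof}

\subsection{Integration by Parts}\label{secCut}

Conditions {\bf U1} and {\bf U2} force $U\to\infty$ at infinity. Indeed, $U\le U(q)+L/2$ on half of the unit ball around any point $q$. An unbounded sublevel set would therefore contradict {\bf U1}.

Let $\chi_j=\chi(H/j)$, where $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\chi_j$ has compact support and is invariant under the Hamiltonian flow. Since $\nabla\chi_j\cdot\nabla H\le0$, integration by parts gives
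\[
\int\chi_jg^2\,d\mu\le\int\chi_j\Delta H\,d\mu\le2nL .
\]
So $g\in L^2(\mu)$, and $\nabla\chi_j\to0$ in $L^1(\mu)$.

The densities in Lemma~\ref{budget} and \S\ref{secExact} are bounded above and below. By \eqref{growth}, their gradients are bounded on bounded time intervals. For $s>0$, the function $P_s^*\rho$ is smooth by H\"ormander's theorem \cite{Hor}, and $O_s\rho$ is $C^1$ in $x$ and smooth in $(s,p)$. This is enough to carry out the calculations of $\frac d{ds}\Ent$ and of $\mathcal A'$ with $\chi_j\mu$ in place of $\mu$. Each additional term is the integral of a bounded function against $\nabla\chi_j$. After integration in $s$, these terms vanish as $j\to\infty$, and the remaining terms converge by dominated convergence.

\end{document}
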